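\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\Hc}{\mathcal{H}}
\newcommand{\pt}{\tilde{p}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\U}{\mathrm{Unif}}
\newcommand{\FDR}{\mathrm{FDR}_{\mathrm{attack}}}
\newcommand{\WFDR}{\overline{\mathrm{FDR}}_n}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\TP}{\mathrm{TP}}
\allowdisplaybreaks

\begin{document}
\title{The Exact Audit Cost of Lossless False Discovery Rate Control in the Presence of Byzantines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A central agent tests $n$ hypotheses using $p$-values reported by $d$ nodes of equal size, some of which are Byzantine. We let the agent \emph{audit} a few reports by retrieving the true $p$-values behind them, and we determine how many audits it needs. For independent uniform null $p$-values, a randomized variant of the Benjamini--Hochberg (BH) procedure controls the false discovery rate (FDR) at level $q$, in finite samples, under every attack by any number of nodes. As $n\to\infty$ with $d$ fixed, it uses $d/q+o(1)$ audits on average and is \emph{lossless}: up to $o(n)$, it makes as many true discoveries as BH makes at any lower level with the captured nodes silenced. No lossless procedure controls the FDR at a smaller limiting cost. If there is no trusted source, but nodes can recompute one another's $p$-values and at most $f<d/2$ are captured, the exact cost on attack-free runs is $d(d-1)/(q(d-f))$. Audits that reveal only whether a hypothesis is true are weaker: no bounded expected number of them gives lossless FDR control.
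\end{abstract}

\section{Introduction}

We study false discovery rate (FDR) control in a network where $d$ nodes send $p$-values to a central agent and \emph{an adversary rewrites the reports of an unknown set of nodes}. Zhang, Pournaderi, Xiang and Varshney~\cite{zhang} posed this problem and quantified the damage that several attacks do to the Benjamini--Hochberg (BH) procedure~\cite{bh}. They also gave a counter-attack for an agent that knows both the attack and the captured nodes. It fails against their enhanced BH-classifier and shuffling attacks, whose reports look like honest data. We ask how much additional information the agent needs to defeat \emph{all} attacks without giving up power. The information comes from audits. For example, the agent may fetch the authenticated record behind one alert, or ask a second node to rescore one test sample.

Distributed FDR control with honest nodes is studied in~\cite{ray,qute,pournaderi}, and other attacks on FDR procedures in~\cite{vempaty,chen}. The closest work on verification is the active BH procedure of Xu et al.~\cite{xu}. It accepts arbitrary proxy $p$-values and has FDR at most $q(1+\log(1/q))$ under independence, but it queries nearly every hypothesis with a small proxy, so its cost grows with the number of discoveries. Outside multiple testing, a few random checks are used to bound the average quality of inspected lots~\cite{dodge} and to certify approximate computations on unreliable data~\cite{gouleakis}. Gupta and Vaidya~\cite{gupta} combine random checks, majority votes and the removal of liars in distributed learning (see also~\cite{hofmeister}), and we borrow this mechanism. We also borrow random stopping from online-to-batch conversion~\cite{helmbold}, and shifted linear bounds on the number of false discoveries from~\cite{katsevich}.

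We make three contributions. First, we give a counter-attack with finite-sample FDR control against an attacker that sees all the data. Its basis is that discarding a node frees that node's share $q/d$ of the error budget. If the number of audits is geometric with mean about $d/q$, then the expected share freed by convictions pays for the expected proportion of undetected forgeries, whatever the attack. Second, we prove that the constant $d/q$ is optimal among procedures with no asymptotic loss of power. At $q=0.05$ this is twenty audits per node on average, however many discoveries are made. We also find the optimal attack-free cost when the auditors are the untrusted nodes themselves and a majority is honest. Third, we show that learning whether an audited hypothesis is true is less useful than learning its $p$-value.

\section{Problem Formulation}
\label{sec:form}

Each of $d$ nodes owns $n/d$ hypotheses, and the target level is $q\in(0,1)$. Let $\Hc_0$ be the set of true nulls, which may be random. A \emph{data law} is any joint law of $\Hc_0$ and $p_1,\dots,p_n$ under which, given $\Hc_0$, the null $p$-values are independent $\U[0,1]$. The non-null $p$-values are arbitrary and may depend on the nulls.

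The attacker knows the agent's procedure, $\Hc_0$ and all the $p$-values, but cannot foresee the agent's coin tosses. It captures a set $A$ of at most $f$ nodes, where $f\ge1$, and we write $\lambda=f/d$. The agent receives reports $\pt_1,\dots,\pt_n\in[0,1]$, with $\pt_i=p_i$ at the honest nodes. Entry $i$ is \emph{forged} if $\pt_i\ne p_i$. The agent then makes a sequence of adaptively chosen audits of one of two kinds.

\smallskip
\noindent{\bf Trusted audit model:} \emph{The agent names an entry $i$ and learns $p_i$. Any $f\le d$ is allowed. We put $h=1$.}

\smallskip
\noindent{\bf Peer audit model:} \emph{The agent names an entry $i$ and any node. An honest node answers $p_i$, and a captured node answers as the attacker wishes. We assume $f<d/2$ and put $h=(d-f)/(d-1)$.}
\smallskip

Finally the agent rejects a set $S$. We write
\[
\FDP(S)=\frac{|S\cap\Hc_0|}{|S|\vee1},\qquad \FDR=\E[\FDP(S)],\qquad \TP(S)=|S\setminus\Hc_0|,
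\]
and denote by $\WFDR$ the supremum of $\FDR$ over all data laws and attacks.

For $q'<1$, let $B_{q'}$ be the set rejected by BH at level $q'$ after the $p$-values of the nodes in $A$ are set to $1$ (compare~\cite[Remark~1]{zhang}). Since BH is monotone, these are exactly the rejections that no attack by $A$ can take away from it. Without an attack, $B_{q'}$ is the usual BH set. With $d,f,q$ fixed, a sequence of procedures indexed by $n$ is \emph{lossless} if, for every $\varepsilon\in(0,q)$,
\begin{equation}
\sup\ \P\bigl(\TP(S)<\TP(B_{q-\varepsilon})-\varepsilon n\bigr)\longrightarrow0,
\label{eq:lossless}
\end{equation}
where the supremum is over data laws and attacks. The \emph{cost} of the sequence is the limit superior, as $n\to\infty$, of the largest expected number of audits over all data laws when $A=\varnothing$.

\begin{theorem}
\label{thm:main}
In either audit model, the smallest cost of a lossless sequence with $\WFDR\le q$ for all $n$ is
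\[
\frac{d}{qh}.
\]
With trusted audits, the answer is still $d/q$ if the expected number of audits is also maximized over attacks.
\end{theorem}

The upper bound is Corollary~\ref{cor:upper} and the lower bound is Theorem~\ref{thm:lower}(a).

\section{Counter-Attack Analysis}
\label{sec:upper}

Fix $\eta\in(0,1/2)$ and $T>0$, and put
\[
\alpha=\frac{q}{1+\eta},\qquad \theta_0=\frac2\eta,\qquad \theta_c=\frac{2}{\eta}\Bigl(1+c\log\frac{ed}{c}\Bigr)\quad(1\le c\le d).
\]
Note that $\theta_c$ increases with $c$. Given a set $C$ of $c$ convicted nodes, let $R\ge0$ be the largest integer such that at least $R$ reports from nodes outside $C$ satisfy
\begin{equation}
\pt_i\le\frac{\alpha R-\theta_c}{n}.
\label{eq:list}
\end{equation}
These entries form the \emph{list} $L(C)$. By maximality, $|L(C)|=R$. The offset $\theta_c$ guards against an attacker that steers the threshold toward a chance cluster of nulls, an effect analyzed in~\cite{dwork}.

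To \emph{check} entry $i$ with a trusted audit, the agent retrieves $p_i$ and convicts the owner if $\pt_i\neq p_i$. With peer audits, it asks a uniformly chosen unconvicted node other than the owner. If the answer differs from $\pt_i$, it polls $2f+1$ nodes, whose majority answer is $p_i$. It then convicts the owner if the report was false and the checker if the answer was false.

\smallskip
\noindent{\bf Audited BH scheme:} \emph{Start with $C=\varnothing$ and repeat the following steps.}
\begin{itemize}
\item[(1)] \emph{With probability $1/(T+1)$, stop and reject $S=L(C)$.}
\item[(2)] \emph{Otherwise, check an entry drawn uniformly from $L(C)$, if there is one, and add any convicted nodes to $C$.}
\end{itemize}

With trusted audits the scheme does not need to know $f$.

\begin{theorem}
\label{thm:upper}
For every $n$, data law and attack, the audited BH scheme satisfies
\begin{equation}
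\FDR\le q+f\Bigl(\frac{1}{hT}-\frac{\alpha}{d}\Bigr)_+ .
\label{eq:upper}
\end{equation}
It rejects all of $B_{(1-2\eta)q}$ whenever that set has at least $\theta_{|A|}/(\eta q)$ elements. It makes at most $T$ audits in expectation, apart from polls. Polls occur only with peer audits under attack, and take at most $f(2f+1)$ audits in total.
\end{theorem}

\begin{proof}
Honest nodes are never convicted, so $C\subseteq A$ throughout. A check of a forged entry convicts its owner with conditional probability at least $h$: with peer audits there are at most $d-1$ possible checkers, and at least $d-f$ of them are honest. Every poll convicts a new node, so there are at most $f$ polls.

\emph{Forged entries.} Let step (2) run forever. Let $C_k$ be the convicted set after $k$ rounds, and let $x_k$ be the proportion of forged entries in $L(C_k)$, with $x_k=0$ for an empty list. Then
\begin{equation}
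\E\bigl[|C_{k+1}|-|C_k|\bigr]\ge h\,\E[x_k].
\label{eq:step}
\end{equation}
The output is $L(C_K)$, where $K$ is independent of this infinite run and $\P(K=k)=T^k/(T+1)^{k+1}$. Thus $\E[K]=T$ and $\P(K>k)=T\,\P(K=k)$. It follows that
\begin{equation}
\E|C_K|=\sum_{k\ge0}\P(K>k)\,\E\bigl[|C_{k+1}|-|C_k|\bigr]\ge hT\sum_{k\ge0}\P(K=k)\,\E[x_k]=hT\,\E[x_K].
\label{eq:balance}
\end{equation}

\emph{Unforged entries.} Let $V_C(t)$ count the true nulls at nodes outside $C$ whose true $p$-value is at most $t$. Define
\[
\Delta=\max_{C}\ \sup_{0\le t\le1}\Bigl(\frac{V_C(t)}{\theta_{|C|}+nt}-1+\frac{|C|}{d}\Bigr)_+ ,
\]
where $C$ ranges over all sets of nodes. Suppose that $L(C)$ has size $R\ge1$, and let $t$ be the threshold in~\eqref{eq:list}. Unforged nulls make up a proportion at most $V_C(t)/R=\alpha V_C(t)/(\theta_{|C|}+nt)$ of the list. Hence
\[
\FDP(S)\le\alpha(1+\Delta)+x_K-\frac{\alpha}{d}|C_K|,
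\]
and this also holds when $S$ is empty. Lemma~\ref{lem:envelope} gives $\E[\Delta]\le\eta$. Together with~\eqref{eq:balance}, we obtain
\[
\FDR\le q+\Bigl(\frac1{hT}-\frac\alpha d\Bigr)\E|C_K|,
\]
which implies~\eqref{eq:upper}.

\emph{Power.} Suppose $R'=|B_{(1-2\eta)q}|\ge\theta_{|A|}/(\eta q)$. Each entry $i$ of this set belongs to an honest node. Since $\alpha\ge(1-\eta)q$, for every $C\subseteq A$ we have
\[
n\pt_i\le(1-2\eta)qR'\le\alpha R'-\eta qR'\le\alpha R'-\theta_{|C|}.
\]
So $|L(C)|\ge R'$, and $L(C)$ contains all these entries.
\end{proof}

\begin{lemma}
\label{lem:envelope}
Fix a set of $\kappa n\ge1$ hypotheses, and let $V(t)$ count its true nulls with $p_i\le t$. For all $\theta,y>0$,
\begin{equation}
\P\Bigl(\sup_{0\le t\le1}\frac{V(t)}{\theta+nt}\ge\kappa+y\Bigr)\le e^{-\theta y}.
\label{eq:envelope}
\end{equation}
Moreover, $\E[\Delta]\le\eta$.
\end{lemma}

\begin{proof}
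Condition on $\Hc_0$. After adding independent uniform variables, we may assume that $V$ counts exactly $M=\kappa n$ of them. Put $r=1+y/\kappa$. For $0\le t<1/r$, let
\[
W_t=r^{V(t)}\Bigl(\frac{1-rt}{1-t}\Bigr)^{M-V(t)}.
\]
This is the likelihood ratio of $\U[0,1/r]$ to $\U[0,1]$ for the sample censored at $t$, so it is a nonnegative martingale with mean one. On the event in~\eqref{eq:envelope}, some $t$ satisfies $V(t)\ge r\kappa\theta+rMt$. This forces $t<1/r$ and $M-V(t)\le M(1-rt)$. Using $\log\frac{1-t}{1-rt}\le\frac{(r-1)t}{1-rt}$ and $r\log r\ge r-1$, we get
\[
\log W_t\ge(\kappa\theta+Mt)\,r\log r-Mt(r-1)\ge\kappa\theta(r-1)=\theta y .
\]
The maximal inequality for nonnegative martingales gives~\eqref{eq:envelope}.

Now apply~\eqref{eq:envelope} to the hypotheses outside each $C$ with $c=|C|<d$; the case $c=d$ contributes zero to $\Delta$. Since $\binom dc\le(ed/c)^c$ and $ed/c\ge e$, for $s>1$ we have
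\[
\P(\Delta\ge\eta s/2)\le e^{-s}\Bigl(1+\sum_{c=1}^{d-1}(ed/c)^{-c(s-1)}\Bigr)\le\frac1{e^s-e}.
\]
Bounding the probability by one for $s\le\log(1+e)$ and integrating gives $\E[\Delta]\le\frac\eta2(1+e^{-1})\log(1+e)<\eta$.
\end{proof}

\begin{corollary}
\label{cor:upper}
With $T=(1+\eta)d/(qh)$, the audited BH scheme has $\WFDR\le q$ for every $n$. With $\eta=\min\{n^{-1/4},1/4\}$, it is lossless and has cost at most $d/(qh)$.
\end{corollary}

\begin{proof}
The last term in~\eqref{eq:upper} vanishes. For large $n$ we have $B_{q-\varepsilon}\subseteq B_{(1-2\eta)q}$. The latter set is either contained in $S$ or has fewer than $\theta_d/(\eta q)=O(\sqrt n)$ elements.
\end{proof}

\begin{remark}
Inequality~\eqref{eq:balance} uses no assumption on the data or on how the lists are formed. Suppose, for example, that the nodes report e-values $e_i$, which are nonnegative and have null mean at most one. Let $L(C)$ be the e-BH set~\cite{wang} after the convicted nodes' reports are set to zero. Every unforged entry of it has $e_i\ge n/(q|L(C)|)$, so $\FDP(S)\le x_K+(q/n)\sum_{i\in\Hc_0}e_i$. Hence $\FDR\le q+f/(hT)$ under arbitrary dependence.
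\end{remark}

\section{Diluted BH-Classifier Attack Model}
\label{sec:lower}

We now show that no other way of auditing or rejecting is cheaper. The attack is a mild form of the enhanced BH-classifier attack of~\cite{zhang}. It uses a distribution function $G$, specified in the proof, and the BH threshold $t_0$ of $G$.

\smallskip
\noindent{\bf Diluted BH-classifier attack model:} \emph{A forging node selects each of its $p$-values above $t_0$ independently with a small probability. It replaces each selected value by a draw from $G$ conditioned on $[0,t_0]$.}
\smallskip

\begin{theorem}
\label{thm:lower}
Consider a lossless sequence of procedures in either audit model.
\begin{itemize}
\item[(a)] If its cost is less than $d/(qh)$, then $\liminf_n\WFDR>q$.
\item[(b)] Suppose that $q\le4/5$ and $d\le T<d/q$, and that the expected number of audits is at most $T$ under every data law and attack. Then
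\[
\liminf_n\WFDR\ge q+2^{-11}\,\frac fT\Bigl(1-\frac{qT}d\Bigr)^4 .
\]
\end{itemize}
\end{theorem}

Part (b) shows that the violation below $d/q$ does not fade in large networks: at a fixed number $T/d$ of audits per node, the lower bound on the excess is proportional to $\lambda$. With trusted audits, Theorem~\ref{thm:upper} gives a lossless sequence whose limiting excess is at most $(f/T)(1-qT/d)$. The optimal excess is therefore of order $f/T$ in the range of (b), as long as $qT/d$ stays away from $1$.

\begin{proof}
\emph{The data.} By~\eqref{eq:lossless} and a diagonal argument, the same condition holds with $\varepsilon$ replaced by some sequence $\varepsilon_n\to0$. Choose $\rho=\rho_n\to0$ with $\varepsilon_n/\rho\to0$ and $\rho n\to\infty$. Fix $\gamma,\beta>0$ such that
\begin{equation}
q(1+2\gamma)\le1,\qquad q(1+\gamma)+\beta\le1 .
\label{eq:params}
\end{equation}
Put $t_0=q\rho$. Let $G(t)=\rho\,(t/t_0)^{1/(1+\gamma)}$ on $[0,t_0]$, and continue $G$ linearly to $G(1)=1$. Its density $g$ is at least $1/(q(1+\gamma))$ on $(0,t_0]$ and equals $\pi$ on $(t_0,1]$, where
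\[
\pi=\frac{1-\rho}{1-t_0}\le\pi':=\pi+\frac{\beta\rho}{1-t_0}\le1 .
\]
Draw independently $X_i\sim G$, $Y_i\sim\U(t_0,1]$, $Z_i\sim\mathrm{Bernoulli}(\beta)$ and the agent's coins. Let $D=\{i:X_i\le t_0\}$, and call $i$ \emph{marked} if $i\in D$ and $Z_i=1$.

A \emph{scenario} $(A,F)$ consists of a captured set $A$ and a set $F\subseteq A$ of forgers. In every scenario the reports are $\pt_i=X_i$. The true value is $p_i=Y_i$ if $i$ is marked and belongs to a forger, and $p_i=X_i$ otherwise. Given all these variables, the hypotheses are null independently with probabilities
\[
\nu_i=\begin{cases}
1, & i\notin D\text{ or $i$ is forged},\\
\pi/g(X_i), & i\in D\text{ and its owner is not in }F,\\
\pi'/\bigl((1-\beta)g(X_i)\bigr), & \text{otherwise}.
\end{cases}
\]
By~\eqref{eq:params}, $\nu_i\le1$. The measure $\P(i\in\Hc_0,\,p_i\in dt)$ has constant density on $[0,1]$, equal to $\pi'$ at a forger and $\pi$ elsewhere. So each scenario defines a data law. Its reports arise from the diluted attack with selection probability $\beta\rho/(\pi'(1-t_0))$.

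\emph{The answers.} We use one of two answering strategies, and for each we define an \emph{exposed set} $C^*\subseteq A$.
\begin{itemize}
\item[(I)] Here $A=F$, and all audits are answered truthfully. The set $C^*$ consists of the forgers that have a forged entry audited.
\item[(II)] Here audits are peer audits and $|F|=1$. Captured nodes repeat the reported values until an honest node is asked about a forged entry, and answer truthfully afterwards. If this never happens, $C^*=\varnothing$. Otherwise $C^*$ consists of the forger and all nodes that gave a false answer.
\end{itemize}
In both cases, on the event $\{C^*=C\}$ the agent receives the same answers as in the scenario $(C,F\cap C)$, and so gives the same output. Lemma~\ref{lem:fdr} uses this to show that, in a scenario with $m$ forgers,
\begin{equation}
\FDR\ge q+\frac{\beta m}{d}-(1+3\gamma)\Bigl(q+\frac\beta\gamma\Bigr)\frac{\E|C^*|}{d}-o(1).
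\label{eq:fdr}
\end{equation}
There are finitely many scenarios, so we may average~\eqref{eq:fdr} over a random one. It remains to bound $\E|C^*|$.

\emph{Exposure under (I).} Let $F$ be a uniformly random set of $m$ nodes. For $j\in F$, the runs with forgers $F$ and $F\setminus\{j\}$ agree until a marked entry of node $j$ is audited. The second run is independent of the variables $Z_i$ at node $j$. So, given $F$, node $j$ is exposed with probability at most $\beta$ times the expected number of audits of its entries in the second run. If $j$ is uniform in $F$, then given $F\setminus\{j\}$ it is uniform among the other $d-m+1$ nodes. Therefore
\begin{equation}
\E|C^*|\le\frac{\beta mT}{d-m+1}
\label{eq:exposeI}
\end{equation}
whenever $T$ bounds the expected number of audits in all scenarios with $m-1$ forgers.

\emph{Exposure under (II).} Choose the forger uniformly, and choose $f-1$ further captured nodes uniformly among the rest. Let $\tau$ be the number of audits in the attack-free run. That run is independent of $A$, $F$ and the $Z_i$, and the attacked run follows it until exposure. The probability that it audits two distinct marked entries is at most $\E[1\wedge\beta^2\tau^2]$.

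Outside that event, exposure involves a single entry $i$. Let $j_1,\dots,j_{r_i}$ be the distinct nodes other than the owner that are asked about $i$ in the attack-free run, in order of first appearance. Exposure through $i$ with $|C^*|=c$ requires that $i$ be marked, that its owner be the forger, that $j_1,\dots,j_{c-1}$ be captured, and that $j_c$ be honest. Here $c\le\min\{r_i,f\}$. Given the attack-free run, this has probability at most
\[
\frac\beta d\cdot\frac{d-f}{d-1}\prod_{k=0}^{c-2}\frac{f-1-k}{d-2-k}\le\frac{\beta h}{d}\,2^{1-c}.
\]
Since $c\,2^{1-c}\le1$ and $\sum_ir_i\le\tau$, we obtain
\begin{equation}
\E|C^*|\le\frac{\beta h}{d}\,\E[\tau]+f\,\E[1\wedge\beta^2\tau^2].
\label{eq:exposeII}
\end{equation}
With trusted audits, \eqref{eq:exposeI} for $m=1$ gives the same bound with $h=1$.

\emph{Part (a).} There is $T<d/(qh)$ with $\E[\tau]\le T$ for all large $n$. Choose $\gamma$ so that $q(1+2\gamma)\le1$ and $(1+3\gamma)qhT<d$. The law of $\tau$ does not depend on $\beta$, and it is tight in $n$. Take a subsequence along which $\WFDR$ tends to its limit inferior and $\tau$ converges in law to some $\tau_\infty$. Then $\E[\tau_\infty]\le T$. Since $\beta^{-1}(1\wedge\beta^2\tau_\infty^2)\le\tau_\infty$, dominated convergence gives $\E[1\wedge\beta^2\tau_\infty^2]=o(\beta)$ as $\beta\to0$. By~\eqref{eq:fdr} and~\eqref{eq:exposeII},
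\[
\liminf_n\WFDR\ge q+\frac\beta d\Bigl(1-(1+3\gamma)\frac{qhT}{d}\Bigr)-o(\beta),
\]
which exceeds $q$ for small $\beta$.

\emph{Part (b).} Put $u=qT/d$, $\gamma=(1-u)/8$, $\beta=\gamma^2d/T$ and $m=\min\{f,\lceil\gamma d\rceil\}$. Since $\gamma\le1/8$ and $\beta\le1/64$, condition~\eqref{eq:params} holds. Also $d-m+1\ge(1-\gamma)d$ and $m\ge\gamma f$. By~\eqref{eq:fdr} and~\eqref{eq:exposeI},
\[
\liminf_n\WFDR-q\ge\frac{\beta m}d\Bigl(1-\frac{(1+3\gamma)(u+\gamma)}{1-\gamma}\Bigr).
\]
As $u+\gamma=1-7\gamma$, the factor in parentheses is at least $3\gamma$. The excess is thus at least $3\gamma^4f/T\ge2^{-11}(1-u)^4f/T$.
\end{proof}

\begin{lemma}
\label{lem:fdr}
For a lossless sequence and fixed $\gamma,\beta$ satisfying~\eqref{eq:params}, inequality~\eqref{eq:fdr} holds as $n\to\infty$ in each scenario $(A,F)$ of type (I) or (II) with $|F|=m$.
\end{lemma}

\begin{proof}
Fix a possible value $C$ of $C^*$, and put $z=|C|/d$ and $y=1-z$. We show that on $\{C^*=C\}$ the conditional mean of $\FDP(S)$, given $X,Y,Z$ and the coins, is at least
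\begin{equation}
q+\frac{\beta m}d-(1+3\gamma)\Bigl(q+\frac\beta\gamma\Bigr)z-o_P(1).
\label{eq:target}
\end{equation}
The lemma then follows by taking expectations, since $\FDP$ is bounded and there are finitely many sets $C$. For $z=1$ the main term of~\eqref{eq:target} is negative, so assume $y>0$.

Let $S_C$ be the intersection of $D$ with the output in the scenario $(C,F\cap C)$, and let $\sigma=|S_C|/(\rho n)$. Since $|D|/(\rho n)\to1$ in probability, $\sigma\le1+o_P(1)$. Define $\Psi(w)=w-qw^{1+\gamma}$. By~\eqref{eq:params}, $\Psi$ is strictly increasing on $[0,1+\delta]$ for some $\delta>0$.

\emph{Step 1: the number of nulls in $S_C$.} Given $D$, the variables $w_i=G(X_i)/\rho$, $i\in D$, are independent $\U[0,1]$. In every scenario,
\[
\nu_i\ge\ell_i:=\pi/g(X_i)=\pi q(1+\gamma)w_i^\gamma\qquad(i\in D).
\]
The sum of $\ell_i$ over $S_C$ is at least the sum of the $|S_C|$ smallest values. As $\pi\to1$, the Glivenko--Cantelli theorem gives
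\begin{equation}
\frac1{\rho n}\sum_{i\in S_C}\ell_i\ge q\sigma^{1+\gamma}-o_P(1).
\label{eq:nullmass}
\end{equation}
The output is a function of $X,Y,Z$ and the coins, and all non-nulls lie in $D$. By the conditional Chebyshev inequality, the procedure makes at most $(\Psi(\sigma)+o_P(1))\rho n$ true discoveries in the scenario $(C,F\cap C)$.

\emph{Step 2: losslessness forces $S_C$ to be large.} Stay in that scenario and fix $0<w<y^{1/\gamma}$. The nodes outside $C$ hold $(yw+o_P(1))\rho n$ entries of $D$ with $w_i\le w$. Their $p$-values are at most $q\rho w^{1+\gamma}$. Since $w^\gamma<y$, they all belong to $B_{q-\varepsilon_n}$ with probability tending to one. They include $(y\Psi(w)+o_P(1))\rho n$ non-nulls. We apply losslessness and $\varepsilon_n=o(\rho)$, and then let $w\uparrow y^{1/\gamma}$, to get
\[
\Psi(\sigma)\ge y^{1+1/\gamma}(1-qy)-o_P(1).
\]
By~\eqref{eq:params} we have $qy(1-y^{1+2\gamma})\le q(1+2\gamma)z\le1-y$. Hence
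\[
y^{1+1/\gamma}(1-qy)\ge y^{1+1/\gamma}\bigl(y-qy^{2+2\gamma}\bigr)=\Psi\bigl(y^{2+1/\gamma}\bigr),
\]
and so $\sigma\ge y^{2+1/\gamma}-o_P(1)$. Bernoulli's inequality now gives
\begin{equation}
\sigma^\gamma\ge1-(1+2\gamma)z-o_P(1),\qquad 1-\sigma\le(2+1/\gamma)z+o_P(1).
\label{eq:size}
\end{equation}

\emph{Step 3: unexposed forgers add false discoveries.} Now let $\nu_i$ refer to the actual scenario $(A,F)$. The set $S_C$ does not depend on the variables $Z_i$ at the nodes in $F\setminus C$. For an entry $i\in D$ at such a node, averaging $\nu_i$ over $Z_i$ gives $\beta+\pi'/g(X_i)\ge\beta+\ell_i$. These nodes hold at least $(m/d-z-o_P(1))\rho n$ entries of $D$, and only $(1-\sigma+o_P(1))\rho n$ entries of $D$ are missing from $S_C$. By~\eqref{eq:nullmass} and Chebyshev's inequality,
\[
\frac1{\rho n}\sum_{i\in S_C}\nu_i\ge q\sigma^{1+\gamma}+\beta\Bigl(\frac md-z-(1-\sigma)\Bigr)_+-o_P(1).
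\]
Divide by $\sigma$, which is bounded away from zero in probability and is at most $1+o_P(1)$. By~\eqref{eq:size}, the average of $\nu_i$ over $S_C$ is at least
\[
q\bigl(1-(1+2\gamma)z\bigr)+\beta\Bigl(\frac md-(3+1/\gamma)z\Bigr)-o_P(1),
\]
and this is at least~\eqref{eq:target}. On $\{C^*=C\}$ we have $S\cap D=S_C$, and the conditional mean of $\FDP(S)$ is the average of $\nu_i$ over $S$. Entries outside $D$ have $\nu_i=1$, so they cannot lower this average.
\end{proof}

\section{Label Audit Model}

In some networks the data behind a report cannot be retrieved, but an analyst can find out whether an alert was real.

\smallskip
\noindent{\bf Label audit model:} \emph{The agent names an entry $i$ and learns whether $i\in\Hc_0$. Any $f\le d$ is allowed.}
\smallskip

Honest nodes also make false discoveries, so a label never proves that a node lied. This rules out lossless control at bounded cost, although a small loss of power is attainable at a cost independent of $n$.

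\begin{proposition}
\label{prop:label}
(a) If a lossless sequence makes at most $T<\infty$ label audits in expectation under every data law and attack, then $\liminf_n\WFDR\ge q+(1-q)\lambda$.

(b) Let $\eta\in(0,1/4)$, $\delta\in(0,1)$ and $N=d\log(2d/\delta)/(q\eta^2)$. There is a procedure with $\WFDR\le q$ that makes $O(N)$ label audits in expectation. With probability at least $1-\delta$, either it rejects all of $B_{(1-4\eta)q}$ or that set has fewer than $N$ elements.
\end{proposition}

\begin{proof}
(a) Take the attack-free data of Section~\ref{sec:lower}, with $\gamma=0$ and with $t_0=q'\rho$ for a fixed $q'\in(0,q)$. Given the reports, the entries of $D$ are null independently with probability $\pi q'$, and all other entries are null. With probability tending to one, $B_{q-\varepsilon_n}\supseteq D$, so the procedure misses only $o_P(\rho n)$ non-nulls. Given the agent's view, the unaudited entries of $D$ are still non-null independently with probability at least $1-q'$. Therefore $|D\setminus S|=o_P(\rho n)$.

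Now let $f$ captured nodes hold only true nulls and report independent draws from $G$. The reports have the same law as before. Each label multiplies the likelihood ratio of the attacked view to the attack-free view by at most $1/(\pi q')$. Splitting according to whether more than $k$ audits are made, every event $E$ determined by the agent's view satisfies
\[
\P_{\mathrm{attack}}(E)\le(\pi q')^{-k}\,\P_{\mathrm{no\ attack}}(E)+T/k .
\]
Letting $n\to\infty$ and then $k\to\infty$ shows that $|D\setminus S|=o_P(\rho n)$ under attack as well. So $\FDP(S)\ge\lambda+(1-\lambda)q'-o_P(1)$. Finally let $q'\uparrow q$.

(b) Put $a=\eta^{-1}\log(2d/\delta)$, $\alpha=q/(1+\eta)^3$, $s=(1+\eta)^2\alpha/d$ and $T=d(a+1)/(\eta\alpha)=O(N)$. Run the audited BH scheme with these values of $\alpha$ and $T$, and with every $\theta_c$ replaced by $da$. When a checked entry is null, its owner receives a strike. A node is convicted after round $k$ if its number $H_k$ of strikes is at least $a+sk$.

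After $k$ rounds there are at most $d(a+1+sk)$ strikes in total. The conditional probability of a strike in a round is the FDP of the current list. As in~\eqref{eq:balance}, the expected number of strikes at the stopping time is therefore $T\cdot\FDR$. Hence
\[
\FDR\le d(a+1)/T+ds=\alpha\bigl(\eta+(1+\eta)^2\bigr)\le q .
\]

Apply~\eqref{eq:envelope} to each node, with $\kappa=1/d$, $\theta=da$ and $y=\eta/d$. With probability at least $1-\delta/2$, the nulls of each honest node form a proportion at most $(1+\eta)\alpha/d$ of every list. Condition on such data and on the attack. Since $e^\eta-1\le\eta(1+\eta)$, the process $\exp(\eta(H_k-sk))$ is a supermartingale for each honest node. That node is thus convicted with probability at most $e^{-\eta a}=\delta/(2d)$. If no honest node is convicted, the power argument of Theorem~\ref{thm:upper} applies, because $\alpha\ge(1-3\eta)q$ and $da=\eta qN$.
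\end{proof}

\section{Discussion}

With trusted audits, no fraction of captured nodes can blind the central agent, and lossless FDR control costs $1/q$ audits per node in the limit. This covers all four attacks in~\cite{zhang} without knowledge of the attack or of the captured nodes. It relies on the attacker being unable to alter the record that an audit consults, and the guarantee is on the mean of the FDP, taken also over the agent's coins. Several questions remain open. Below $d/q$ audits, our bounds on the optimal excess FDR differ in their constants and in the power of $1-qT/d$. We have not found the optimal cost under a hard cap on the number of audits, or the optimal cost of peer audits during an attack. It would also be useful to treat audits that return a fresh noisy measurement.

\end{document}
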